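# Convexified Graph Convolutional Networks: A Short Proof and a Correction of the Generalization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexified graph convolutional networks (CGCNs) replace the training of a graph convolutional network (GCN) by a kernel program with a nuclear norm constraint. The main theorem of Cohen, Agmon and Shaham (2026) states that a two-layer CGCN trained on $m$ examples comes within $O(1/\sqrt m)$ of the risk of the best GCN. We give a short, self-contained proof that uses neither matrix concentration nor any theorem on Rademacher complexity. The statement needs a correction. The published algorithm applies the kernel to each hop separately, and for that algorithm the theorem is true exactly when the activation is affine or there is no message passing. A four-node graph refutes all other cases. If the same kernel is applied to the stacked hops, the theorem holds for every number of hops and every valid activation. Our bound has explicit constants, has no logarithmic factor, and allows any number of classes.

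## 1 INTRODUCTION

Graph convolutional networks combine the features found at several distances from a node and pass the result through a nonlinearity, which makes their training non-convex. Cohen, Agmon and Shaham (2026), henceforth CAS, propose a convex substitute. Their Theorem 4.7 asserts that, for the inverse polynomial or Gaussian kernel, a valid activation, a Lipschitz loss and a suitable radius, the learned binary classifier $\hat\Psi$ satisfies

$$
\mathbb E\,\mathcal L(\hat\Psi)\le\inf_{\Phi\in\mathcal F_{\rm gcn}}\mathcal L(\Phi)+\frac{\mathrm{Const}}{\sqrt m}. \tag{1}
$$

Here $\mathcal L$ is the population risk, $\mathcal F_{\rm gcn}$ is the class of two-layer GCNs with bounded filters on hops $0,\dots,K$, and we take the expectation over the training set.

In this paper, we prove (1) from first principles. The main simplification is that **the nuclear norm plays no statistical role**. All that matters is that the feasible set is large enough to imitate a GCN on the training data, and small enough to fit inside a fixed Hilbert ball. Over that ball, one identity lets us exchange the loss of each example for a random linear function. The supremum of a linear function over a ball is a norm, so a second moment finishes the proof. The entire argument is in Appendix A.

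**The theorem cannot be proved exactly as printed, because in that form it is false.** The predictor of CAS is a sum of functions of single hops, whereas a nonlinear GCN lets the hops interact. We establish the following.

1. With the kernel applied to the stacked hops, (1) holds for all $K$, both kernels and all valid activations (Theorem 4.4).
2. With the algorithm as printed, (1) holds if $K=0$ or the activation is affine (Theorem 5.1).
3. With the algorithm as printed, (1) fails in every other case, whatever the radius (Theorem 5.2).

## 2 RELATED WORK

**Convex Neural Networks.** Shalev-Shwartz et al. (2011) used the inverse polynomial kernel to represent a smooth neuron as a linear function. Zhang et al. (2016) extended the idea to deep networks. Zhang et al. (2017) combined it with a nuclear norm constraint for convolutional networks, and Cohen and Agmon (2021) and CAS brought convexification to graphs. Our Lemma 4.1 is the power-series embedding of this line of work. Lemma 4.2 is the projection argument behind the representer theorem (Schölkopf et al., 2001).

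**The Existing Argument.** CAS follow Zhang et al. (2017). They invoke Mercer's theorem and use singular value decompositions to identify the output with a minimizer over an infinite-dimensional class. They then apply nuclear–spectral duality, truncate an infinite random matrix, and use the matrix Bernstein inequality of Minsker (2017). The Rademacher theory of Bartlett and Mendelson (2002) completes their argument. We need none of these steps.

**Contraction Inequalities.** The textbook treatment of Lipschitz losses symmetrizes with random signs and then applies a contraction inequality (Ledoux and Talagrand, 1991). For vector outputs, the closest work is Maurer (2016), which extends the two-point argument of Meir and Zhang (2003). Our Lemma 4.3 is not new as a statement, since it follows from symmetrization and Maurer's theorem. We borrow the two-point argument and Maurer's representation of a norm as a Gaussian average. We apply them directly to differences of losses, so that a single replacement step does the work, with no random signs and no intermediate complexity measure.

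**Multi-Hop Features.** Concatenating precomputed hops is standard in scalable graph learning (Frasca et al., 2020; Chen et al., 2021). Our counterexample is a graph version of the classical fact that additive models cannot express exclusive-or.

**Notations.** We write $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius (Hilbert–Schmidt) and nuclear norms. Vectors carry their Hilbert norm $\|\cdot\|$. The adjoint of $A$ is $A^*$ and its pseudo-inverse is $A^\dagger$.

## 3 PRELIMINARIES

An example $\omega=(\mathcal S,\mathcal X,y)$ consists of the shift operator $\mathcal S\in\mathbb R^{n\times n}$ of a graph, a signal $\mathcal X\in\mathbb R^{n\times F}$, and a label $y$ from a finite set. The graph may vary between examples, and $y$ may be a graph label or a vector of node labels. For $0\le k\le K$, let $z_i^k$ be the $i$-th row of $\mathcal S^k\mathcal X$.

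A **two-layer GCN** with $G$ outputs (the case $L=1$ of CAS) is a map $\Phi$ with entries

$$
[\Phi(\omega)]_{if}=\sigma\Big(\sum_{k=0}^K\langle a_k^f,z_i^k\rangle\Big),\qquad i\in[n],\ f\in[G].
$$

For a given $0<R<\infty$, the class $\mathcal F_{\rm gcn}$ consists of these maps with all $\|a_k^f\|\le R$. Stack the hops by setting

$$
z_i=\frac{(z_i^0,\dots,z_i^K)}{\sqrt{K+1}},\qquad a^f=\sqrt{K+1}\,(a_0^f,\dots,a_K^f).
$$

Then

$$
[\Phi(\omega)]_{if}=\sigma(\langle a^f,z_i\rangle),\qquad \|a^f\|\le (K+1)R. \tag{2}
$$

### 3.1 Training GCNs

The training examples $\omega_1,\dots,\omega_m$ are independent copies of $\omega$. The loss $J(\cdot,y)$ is $M$-Lipschitz on $\mathbb R^{n\times G}$ for the Frobenius norm, and includes any pooling. The population and empirical risks are

$$
\mathcal L(\Phi)=\mathbb E\,J(\Phi(\omega),y),\qquad \hat{\mathcal L}(\Phi)=\frac1m\sum_{j=1}^m J(\Phi(\omega_j),y_j).
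$$

Convexity of $J$ makes training tractable, but our upper bounds do not use it.

To track constants, we fix an orthogonal projection $\Pi$ of $\mathbb R^n$ such that $J(Y,y)=J(\Pi Y,y)$ for all $Y$ and $y$. The choice $\Pi=I$ is always allowed. Under sum or mean pooling, one may take $\Pi=\mathbf 1\mathbf 1^\top/n$.

## 4 CONVEXIFICATION OF GCNS

We first linearize the activation (Section 4.1), then describe the convex program (Section 4.2), and finally bound its risk (Section 4.3). The lemmas and the theorem of this section are proved in Appendix A.

### 4.1 Kernels and Valid Activation Functions

Both kernels have the form $\kappa(z,z')=\sum_{p\ge0}b_p\langle z,z'\rangle^p$, with $b_p>0$ and $\sum_p b_p=1$.

| Kernel | $\kappa(z,z')$ | Domain | $b_p$ |
|---|---|---|---|
| Inverse polynomial | $1/(2-\langle z,z'\rangle)$ | unit ball | $2^{-p-1}$ |
| Gaussian | $\exp(-\gamma\lVert z-z'\rVert^2)$ | unit sphere | $e^{-2\gamma}(2\gamma)^p/p!$ |

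These are the domains on which CAS define the kernels, so the vectors $z_i^k$ are assumed to lie in them. The stacked vectors $z_i$ then lie in the corresponding ball or sphere of $\mathbb R^{(K+1)F}$.

We call $\sigma(t)=\sum_p c_pt^p$ **valid** if

$$
C_\sigma(t):=\Big(\sum_{p\ge0}c_p^2\,t^{2p}/b_p\Big)^{1/2}<\infty\qquad\text{for all }t\ge0.
$$

This covers all the activations admitted by CAS. For the inverse polynomial kernel, every entire function is valid, including polynomials, the sine, erf and the smoothed hinge. For the Gaussian kernel, CAS admit polynomials and the sine. The latter is valid because $|c_p|\le 1/p!$.

**Lemma 4.1.** *There is a map $\varphi$ into a separable Hilbert space $\mathcal H$ with $\langle\varphi(z),\varphi(z')\rangle=\kappa(z,z')$ and the following property. For each valid $\sigma$ and each vector $a$, some $w(a)\in\mathcal H$ of norm $C_\sigma(\|a\|)$ satisfies $\langle w(a),\varphi(z)\rangle=\sigma(\langle a,z\rangle)$ throughout the domain.*

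### 4.2 The Algorithm for Learning Two-Layer CGCNs

Factor the kernel matrix of the $nm$ training vectors $z_i(\omega_j)$ as $QQ^\top$, with $Q\in\mathbb R^{nm\times P}$. As in the analysis of CAS, the factorization is exact. Define

$$
v(z)=\big(\kappa(z,z_i(\omega_j))\big)_{i,j}\in\mathbb R^{nm},\qquad q(z)=Q^\dagger v(z)\in\mathbb R^P.
$$

For $A\in\mathbb R^{P\times G}$, let $\Psi^A(\omega)$ be the matrix whose $i$-th row is $q(z_i)^\top A$. Given a radius $B$, the **stacked CGCN** is

$$
\hat\Psi=\Psi^{\hat A},\qquad \hat A\in\operatorname*{arg\,min}_{\|A\|_*\le B}\hat{\mathcal L}(\Psi^A), \tag{3}
$$

for any measurable choice of minimizer. This is the training step of Algorithm 2 in CAS, run with zero hops on the stacked signal. For $K=0$, the two algorithms coincide.

**Lemma 4.2.** *There is a linear map $U:\mathcal H\to\mathbb R^P$ such that $q=U\varphi$ and $U^*U$ is the orthogonal projection onto the span of the training features $\varphi(z_i(\omega_j))$. In particular, $\|U\|_2\le1$.*

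### 4.3 Convergence and Generalization Error

The only probabilistic ingredient is the following.

**Lemma 4.3.** *Let $\ell(w,\omega)$ be a measurable loss, with $w$ in a separable Hilbert space and $\mathbb E|\ell(0,\omega)|<\infty$. Suppose that*

$$
|\ell(w,\omega)-\ell(w',\omega)|\le\|T_\omega(w-w')\|,
$$

*where $T_\omega$ is a random linear map into $\mathbb R^N$ with $\tau^2:=\mathbb E\|T_\omega\|_F^2<\infty$. Then*

$$
\mathbb E\sup_{\|w\|\le B}\Big[\mathbb E\,\ell(w,\omega)-\frac1m\sum_{j=1}^m\ell(w,\omega_j)\Big]\le B\tau\sqrt{\frac{2\pi}{m}}.
$$

For a random example, let $\mathcal K$ and $\mathcal K^k$ be the $n\times n$ kernel matrices of $(z_i)_{i\in[n]}$ and $(z_i^k)_{i\in[n]}$, respectively.

**Theorem 4.4.** *Let $\kappa$ be either kernel, let $\sigma$ be valid, and let $B\ge G\,C_\sigma((K+1)R)$. Then the stacked CGCN satisfies*

$$
\mathbb E\,\mathcal L(\hat\Psi)\le\inf_{\Phi\in\mathcal F_{\rm gcn}}\mathcal L(\Phi)+MB\sqrt{\frac{2\pi G\;\mathbb E\operatorname{tr}(\Pi\mathcal K)}{m}}. \tag{4}
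$$

*In particular, for $G=2$, inequality (1) holds with $\mathrm{Const}=2MB\sqrt{\pi n}$.*

*Proof (sketch; in full in Appendix A).* By Lemma 4.1, a GCN is a linear predictor on $\mathcal H$. The map $U$ sends it to a feasible point of (3) with the same training predictions. The map $U^*$ sends $\hat A$ into the ball of radius $B$, where Lemma 4.3 applies. ∎

Appendix G of CAS restates their theorem in terms of spectral norms. That form needs no matrix concentration either, because the constant term $b_0$ of the kernel makes the trace and the spectral norm comparable. Appendix B proves the following.

**Corollary 4.5.** *Let $G=2$ and $\Lambda=\frac1{K+1}\sum_{k=0}^K\mathbb E\|\mathcal K^k\|_2$. The last term of (4) is at most $cMB\sqrt{\Lambda/m}$, where*

- *$c=2\sqrt{2\pi}$ for the inverse polynomial kernel;*
- *$c=2\sqrt\pi\,e^\gamma$ for the Gaussian kernel;*
- *$c=2\sqrt\pi$ for either kernel under sum or mean pooling, with $\Pi=\mathbf 1\mathbf 1^\top/n$.*

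**Remark 4.6.** The corresponding term in CAS is $cMB\sqrt{(K+1)\log(n(K+1))\,\Lambda/m}$. Their radius has the form $B=C\sqrt{2F}$, and the choice $C=\sqrt2\,C_\sigma((K+1)R)$ meets our hypothesis. At a given radius, we thus save the factor $\sqrt{(K+1)\log(n(K+1))}$. CAS call $c$ universal, whereas ours depends on the bandwidth $\gamma$ in the second case. Appendix D shows that some such dependence is necessary in a bound that covers all Lipschitz losses and all minimizers.

## 5 THE HOP-WISE ALGORITHM

Algorithms 1 and 2 of CAS build a separate feature map $q_k$ from the $k$-hop training vectors, by the recipe of Section 4.2. The prediction at node $i$ is

$$
\sum_{k=0}^K q_k(z_i^k)^\top A_k. \tag{5}
$$

The empirical risk is minimized subject to a bound $B$ on the nuclear norm of the concatenation of $A_0,\dots,A_K$. We call the result the **hop-wise CGCN**. The next two theorems, proved in Appendix C, determine when it satisfies (1).

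**Theorem 5.1.** *Let $\sigma$ be valid, and suppose that $K=0$ or $\sigma$ is affine. If $B\ge G(K+1)C_\sigma(R)$, then the hop-wise CGCN satisfies (4) with $\sum_k\mathcal K^k$ in place of $\mathcal K$, and Corollary 4.5 with $(K+1)\Lambda$ in place of $\Lambda$.*

**Theorem 5.2.** *Let $K\ge1$, $R>0$ and $G=2$, and let $\sigma$ be valid and not affine. There is a distribution of labeled signals on a four-node graph, with all $\|z_i^k\|=1$, such that under sum pooling and the cross-entropy loss:*

- *every predictor of the form (5) has risk at least $\log 2$;*
- *some $\Phi\in\mathcal F_{\rm gcn}$ has risk strictly less than $\log2$.*

*Hence the excess risk of the hop-wise CGCN is bounded below by a positive constant independent of $m$, $B$ and the kernel.*

The faulty step in CAS is the first displayed equation of their Appendix E. It writes $\sigma(\sum_k\langle a_k,z^k\rangle)$ as a sum of functions of the individual $z^k$. Already for $\sigma(t)=t^2$, this loses the cross terms. Their experiments use additional encoders and output layers, and Theorem 5.2 makes no claim about them.

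## 6 CONCLUSION

The generalization guarantee for two-layer CGCNs follows from a power series, a projection and a replacement argument. For the published hop-wise algorithm, it holds only without message passing or with an affine activation. Stacking the hops before applying the kernel restores it in general, and requires one kernel matrix instead of $K+1$. Like the original theorem, our results concern one trained layer, and we do not analyze approximate factorizations.

---

# Supplementary Materials

## A PROOF OF THEOREM 4.4

**Proof of Lemma 4.1.** For inputs in $\mathbb R^d$, take

$$
\mathcal H=\bigoplus_{p\ge0}(\mathbb R^d)^{\otimes p},\qquad
\varphi(z)=\big(\sqrt{b_p}\,z^{\otimes p}\big)_{p},\qquad
w(a)=\big(c_p\,a^{\otimes p}/\sqrt{b_p}\big)_{p}.
$$

All claims follow from $\langle a^{\otimes p},z^{\otimes p}\rangle=\langle a,z\rangle^p$. ∎

**Proof of Lemma 4.2.** Define $V:\mathcal H\to\mathbb R^{nm}$ by $Vw=(\langle w,\varphi(z_i(\omega_j))\rangle)_{i,j}$. Then $v=V\varphi$ and $VV^*=QQ^\top$. The map $U=Q^\dagger V$ satisfies $q=U\varphi$ and

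$$
U^*U=V^*(QQ^\top)^\dagger V=V^*(VV^*)^\dagger V.
$$

This is the orthogonal projection onto the range of $V^*$, which is the span of the training features. ∎

**Proof of Lemma 4.3.** All suprema are over the ball of radius $B$. They are measurable by separability and continuity, and integrable by the hypotheses.

Take copies $\omega_j'$ of $\omega$ and standard Gaussian vectors $g_j,g_j'\in\mathbb R^N$, independent of each other and of the sample. Put

$$
\xi_j(w)=\ell(w,\omega_j')-\ell(w,\omega_j),\qquad
\eta_j(w)=\langle u_j,w\rangle,\qquad
u_j=\sqrt\pi\,\big(T_{\omega_j}^*g_j+T_{\omega_j'}^*g_j'\big).
$$

Each of the random functions $\xi_j$ and $\eta_j$ is *symmetric*, meaning that it has the same law as its negative.

Let $\alpha=\|T_{\omega_j}(w-w')\|$ and $\beta=\|T_{\omega_j'}(w-w')\|$. Given the examples, $\eta_j(w)-\eta_j(w')$ is a centered normal variable of variance $\pi(\alpha^2+\beta^2)$. Hence

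$$
|\xi_j(w)-\xi_j(w')|\le\alpha+\beta\le\sqrt{2(\alpha^2+\beta^2)}=\mathbb E_g|\eta_j(w)-\eta_j(w')|, \tag{6}
$$

where $\mathbb E_g$ averages over the Gaussian vectors only.

For a fixed bounded function $h$ and a symmetric random function $\zeta$,

$$
\begin{aligned}
2\,\mathbb E\sup(h+\zeta)&=\mathbb E\big[\sup(h+\zeta)+\sup(h-\zeta)\big]\\
&=\mathbb E\sup_{w,w'}\big[h(w)+h(w')+|\zeta(w)-\zeta(w')|\big].
\end{aligned} \tag{7}
$$

The absolute value may be inserted because $w$ and $w'$ can be interchanged. Apply (7) to $\xi_j$, insert (6), use $\sup\mathbb E_g\le\mathbb E_g\sup$, and apply (7) to $\eta_j$. This gives

$$
\mathbb E\sup(h+\xi_j)\le\mathbb E\sup(h+\eta_j).
$$

The function $h=\sum_{r<j}\eta_r+\sum_{r>j}\xi_r$ is independent of $(\xi_j,\eta_j)$. Conditioning on it, we may therefore replace $\xi_j$ by $\eta_j$ for $j=1,\dots,m$ in turn. Thus

$$
\mathbb E\sup_w\sum_j\big[\mathbb E\,\ell(w,\omega)-\ell(w,\omega_j)\big]
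\le\mathbb E\sup\sum_j\xi_j
\le\mathbb E\sup\sum_j\eta_j
=B\,\mathbb E\Big\|\sum_ju_j\Big\|,
$$

where the first step is Jensen's inequality over the $\omega_j'$. The $u_j$ are independent and centered, with $\mathbb E\|u_j\|^2=2\pi\tau^2$. So the right side is at most $B\tau\sqrt{2\pi m}$. ∎

**Proof of Theorem 4.4.** For $W=(w_1,\dots,w_G)\in\mathcal H^G$, define the linear predictor

$$
[\Psi_W(\omega)]_{if}=\langle w_f,\varphi(z_i)\rangle.
$$

Let $U$ and $U^*$ act column by column. Since $q=U\varphi$, we have $\Psi^A=\Psi_{U^*A}$. Thus $\hat\Psi=\Psi_{\hat W}$ for $\hat W=U^*\hat A$, and

$$
\|\hat W\|\le\|\hat A\|_F\le\|\hat A\|_*\le B.
$$

Fix $\Phi\in\mathcal F_{\rm gcn}$. By (2) and Lemma 4.1, $\Phi=\Psi_{W_0}$ with $W_0=(w(a^f))_{f}$. The matrix $UW_0$ is feasible in (3), because

$$
\|UW_0\|_*\le\sum_f\|Uw(a^f)\|\le G\,C_\sigma((K+1)R)\le B.
$$

Its predictor $\Psi_{U^*UW_0}$ agrees with $\Phi$ on the training set, since $U^*U$ fixes the training features. Hence $\hat{\mathcal L}(\hat\Psi)\le\hat{\mathcal L}(\Phi)$, and so

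$$
\mathcal L(\hat\Psi)\le\hat{\mathcal L}(\Phi)+\sup_{\|W\|\le B}\big[\mathcal L(\Psi_W)-\hat{\mathcal L}(\Psi_W)\big]. \tag{8}
$$

Lemma 4.3 applies to $\ell(W,\omega)=J(\Psi_W(\omega),y)$ with $T_\omega W=M\,\Pi\Psi_W(\omega)$. The operator $T_\omega T_\omega^*$ consists of $G$ diagonal blocks equal to $M^2\Pi\mathcal K\Pi$, so

$$
\|T_\omega\|_F^2=M^2G\operatorname{tr}(\Pi\mathcal K).
$$

Taking expectations in (8), and then the infimum over $\Phi$, proves (4). The last assertion follows from $\operatorname{tr}(\Pi\mathcal K)\le\operatorname{tr}\mathcal K\le n$. ∎

## B PROOF OF COROLLARY 4.5

We have $\kappa(z,z')=\psi(\langle z,z'\rangle)$, where $\psi(t)$ is $1/(2-t)$ or $e^{2\gamma(t-1)}$. Both functions are convex on $[-1,1]$. Since $\langle z_i,z_{i'}\rangle$ is the average of the $\langle z_i^k,z_{i'}^k\rangle$, the matrix $\mathcal K$ is entrywise at most the average of the $\mathcal K^k$. Therefore

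$$
\frac{\mathbf 1^\top\mathcal K\mathbf 1}{n}\le\frac1{K+1}\sum_k\|\mathcal K^k\|_2. \tag{9}
$$

For $\Pi=\mathbf 1\mathbf 1^\top/n$, the left side is $\operatorname{tr}(\Pi\mathcal K)$, which proves the third case.

The degree-zero coordinate of $\varphi$ is the constant $\sqrt{b_0}$, so $\mathbf 1^\top\mathcal K\mathbf 1=\|\sum_i\varphi(z_i)\|^2\ge b_0n^2$. Together with (9), this gives, for any $\Pi$,

$$
\mathbb E\operatorname{tr}(\Pi\mathcal K)\le n\le\Lambda/b_0.
$$

Substituting $b_0=1/2$ and $b_0=e^{-2\gamma}$ proves the first two cases. ∎

## C PROOFS FOR THE HOP-WISE ALGORITHM

**Proof of Theorem 5.1.** Put $\tilde\sigma=\sigma$ if $K=0$, and $\tilde\sigma(t)=c_0/(K+1)+c_1t$ if $\sigma$ is affine. Then $\sigma(\sum_kt_k)=\sum_k\tilde\sigma(t_k)$ and $C_{\tilde\sigma}\le C_\sigma$. Let $\tilde w$ be given by Lemma 4.1 for $\tilde\sigma$, and let $U_k$ be given by Lemma 4.2 for $q_k$.

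Repeat the proof of Theorem 4.4 in $\mathcal H^{K+1}$, with node features $(\varphi(z_i^k))_k$, the map $U=\bigoplus_kU_k$, and comparator columns $(\tilde w(a_k^f))_k$. As before, $U^*U$ is an orthogonal projection that fixes the training features.

The matrix representing the comparator is made of $G(K+1)$ vectors $U_k\tilde w(a_k^f)$, each of norm at most $C_\sigma(R)$. Its nuclear norm is therefore at most $B$, whether the $A_k$ are concatenated horizontally or vertically. In both arrangements, $\|\hat W\|\le\|\hat A\|_F\le B$. The Gram matrix of the node features is now $\sum_k\mathcal K^k$, which yields the stated form of (4). Applying Appendix B to each hop alone gives the spectral form. ∎

**Proof of Theorem 5.2.** Let $\mathcal S$ be the adjacency matrix of the graph with edges $\{1,2\}$ and $\{3,4\}$. It is a permutation matrix. The two labels $y=\pm1$ are equally likely. Node $i$ carries the unit vector $x_i=(s_i,1)/\sqrt2$, where

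$$
s=(1,1,-1,-1)\ \text{ if }y=1,\qquad s=(1,-1,1,-1)\ \text{ if }y=-1.
$$

The cross-entropy of the sum-pooled outputs is

$$
J(Y,y)=\log\big(1+e^{-yD(Y)}\big),\qquad D(Y)=\sum_{i=1}^4(Y_{i1}-Y_{i2}).
$$

This loss is convex and $\sqrt8$-Lipschitz.

*Hop-wise predictors.* A predictor of the form (5) has entries $\sum_kh_k^f(z_i^k)$ for some functions $h_k^f$. Since $\mathcal S^k$ permutes the rows of $\mathcal X$, its $f$-th pooled output is $\sum_k\sum_ih_k^f(x_i)$. The two signals have the same multiset of rows, so $D$ takes the same value $\delta$ on both. The risk is

$$
\tfrac12\log(1+e^{-\delta})+\tfrac12\log(1+e^{\delta})\ge\log2.
$$

*A better GCN.* Since $\sigma$ is entire and not affine, there is a $\theta$ with $|\theta|<R$ and $\sigma''(\theta)\ne0$. For small enough $u>0$, we have $2u^2+\theta^2/2\le R^2$ and

$$
\Delta:=\sigma(\theta+2u)+\sigma(\theta-2u)-2\sigma(\theta)\neq0.
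$$

Choose the filters

$$
a_0^1=a_1^1=a_0^2=\sqrt2\,(u,\theta/2),\qquad a_1^2=\sqrt2\,(-u,\theta/2),
$$

and set all others to zero. They have norm at most $R$. If $i'$ is the neighbor of $i$, the two outputs at node $i$ are

$$
\sigma\big(\theta+u(s_i+s_{i'})\big)\qquad\text{and}\qquad\sigma\big(\theta+u(s_i-s_{i'})\big).
$$

Summing over the nodes gives $D=2y\Delta$. After exchanging the two outputs if $\Delta<0$, the risk is $\log(1+e^{-2|\Delta|})<\log2$. ∎

For example, with $\sigma(t)=t^2$ and $R=1$, take $\theta=0$ and $u=1/\sqrt2$. The GCN then has risk $\log(1+e^{-8})<0.001$, while every hop-wise CGCN has risk above $0.69$.

## D DEPENDENCE ON THE GAUSSIAN BANDWIDTH

This appendix justifies the last sentence of Remark 4.6 and is not used elsewhere. The construction adapts that of Feldman (2016).

Fix $m$ and $B>0$. Take $K=0$, $G=2$, $\sigma=\sin$, $n=F=32m$, $\mathcal X=I_n$ and $\gamma=\log n$. Then $\mathcal K=(1-n^{-2})I+n^{-2}\mathbf 1\mathbf 1^\top$ has its eigenvalues in $[1/2,2]$.

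Every $u\in\mathbb R^n$ with $\|u\|\le B/2$ is the first output column of a feasible predictor. Indeed, $w=\sum_i(\mathcal K^{-1}u)_i\varphi(z_i)$ produces the outputs $u$ and satisfies $\|w\|^2=u^\top\mathcal K^{-1}u\le B^2$. So $A=(Uw,0)$ is feasible.

Choose unit vectors $e_E\in\mathbb R^n$, indexed by the subsets $E\subseteq[2m]$, with pairwise inner products at most $1/2$. Normalized random sign vectors succeed with positive probability: there are fewer than $2^{4m}$ pairs, and by Hoeffding's inequality each fails with probability at most $e^{-n/8}=e^{-4m}$.

The theorem of CAS allows labels in $[2]^n$. Let $y$ be uniform on $2m$ such labels, identified with $[2m]$, and put

$$
J(Y,y)=\max\Big\{0,\ \max_{E\ni y}\langle e_E,Y_{\cdot1}\rangle-B/4\Big\}.
$$

This loss is convex and $1$-Lipschitz, and the GCN with zero filters has risk $0$.

Let $E$ be the set of labels absent from the sample, so that $|E|\ge m$. The feasible output $Y_{\cdot1}=(B/2)e_E$ has loss $0$ on every observed label, so it solves (3). Its loss is $B/4$ on every label in $E$, so its risk is at least $B/8$. With a constant $c$ independent of $\gamma$, the bound quoted in Remark 4.6 would be at most $cB\sqrt{2\log(32m)/m}$. This is smaller than $B/8$ for large $m$. ∎
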